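\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\ord}{\operatorname{ord}_u}
\newcommand{\peel}{\textsc{Peel}}
\newcommand{\ext}{\textsc{Extendable}}

\begin{document}
\title{Guaranteeing Exact Generalization for Multi-Pass Programs with a Fixed Set of Short Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Statistical guarantees for programming by example bound the error of a synthesized program on one input distribution, at a cost that grows with the number of candidate programs. We prove a stronger guarantee for an infinite language with loops. A \emph{multi-pass program} concatenates any number of constants and of forward or backward passes over an input list, and each pass prints an arbitrary string for each item. We show that two such programs agree on all lists as soon as they agree on the lists $a^ib^j$ with $i,j\le 18$. Hence, if the target is a multi-pass program, every multi-pass program that fits these examples is exactly correct, whatever the size of either program. For a finite item set, we find such a program in polynomial time. The guarantee extends to nested templates without self-joins, where lists of length $36$ suffice, and to programs controlled by a common unambiguous automaton with $q$ states, where inputs shorter than $73q$ suffice. For unnested loops with constant bodies and counts affine in $d$ integer inputs, a number of uniform samples from a large box that depends only on $d$ and the confidence gives exact correctness. The proofs rest on a convexity property of the number of periodic substrings of the output.
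\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A programming-by-example (PBE) synthesizer sees finitely many input-output pairs and returns a program that will be run on other inputs. Its user needs to know when the examples are enough. Wang, Baluta, Kolluri and Saxena~\cite{synguar} gave an answer with SynGuar. It counts the programs that fit the examples seen so far, and then draws as many further examples as the Occam bound~\cite{blumer} demands for that count. With probability $1-\delta$, it does not return a program whose error on the sampling distribution exceeds $\epsilon$.

This leaves two gaps. First, the number of examples depends on the number of surviving programs, which has no bound in a recursive language with arbitrary constants. Second, the guarantee is silent outside the sampling distribution. That matters most for loops: a program written from short examples is meant to be run on long inputs. Indeed, the evaluation in~\cite{synguar} counts a program as correct only if it is \emph{equivalent} to the target, which is more than the theory there promises. We ask whether equivalence itself can be guaranteed.

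\paragraph{RQ1.} In a language with loops and arbitrary constants, can one fixed set of short examples force every consistent program, of any size, to equal the target?

\paragraph{RQ2.} Can a program that fits these examples be found efficiently?

\smallskip
We answer both questions positively for \emph{multi-pass programs}. Such a program traverses its input list any number of times, in either direction, and prints a string for each item on each traversal. This covers mapping, filtering, reversing, copying and concatenating the results. Our results are as follows.

\begin{enumerate}
\item The lists $a^ib^j$, where $a,b$ are items and $0\le i,j\le18$, determine a multi-pass program up to equivalence (Theorem~\ref{thm:exact}). For a finite item set $\Sigma$ there are $O(|\Sigma|^2)$ of them. This order is optimal for fixed sets of examples of bounded length.
\item From the outputs on these lists, a consistent multi-pass program can be found in polynomial time whenever one exists (Theorems~\ref{thm:p1} and~\ref{thm:p2}). The exponent does not depend on the number of passes.
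\item Two templates over nested data, with loops of any depth but no self-joins, are equivalent if they agree on the documents whose lists have at most $36$ entries (Theorem~\ref{thm:templates}).
\item Two multi-pass programs controlled by the same unambiguous $q$-state automaton are equivalent if they agree on the accepted inputs shorter than $73q$ (Theorem~\ref{thm:automata}).
\item Consider unnested loops with constant bodies, whose counts are affine in $d$ inputs from $\{0,\dots,N\}$, where $N\ge96d$. With probability at least $1-\delta$, a sample of $\lceil(49d)^d\ln(6d^2/\delta)\rceil$ uniform examples determines such a program exactly (Theorem~\ref{thm:random}).
\end{enumerate}

The point of (1) and (3)--(5) is that the size of the program does not appear. The general bounds we know of in the literature grow with the number of loops, even when all items are equal~\cite{kortelainen,saarela15}.

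Our guarantees need two things that SynGuar does not. The target must belong to the language, and the examples must be chosen or must come from a suitable distribution. We do not prove a size-independent bound for arbitrary distributions.

\section{Overview}
\label{sec:overview}

Let $\Sigma$ be a nonempty set of \emph{items} and $\Gamma$ an output alphabet. Items may be characters, table rows or whole records. We write $\varepsilon$ for the empty word or list.

A \emph{pass} consists of a direction and a table $h:\Sigma\to\Gamma^*$. On a list $x=a_1\cdots a_n$, a forward pass prints $h(x)=h(a_1)\cdots h(a_n)$ and a backward pass prints $h(x)=h(a_n)\cdots h(a_1)$. A \emph{multi-pass program} is a concatenation
\[
F(x)=s_0\,h_1(x)\,s_1\cdots h_m(x)\,s_m
\]
of passes $h_i$ and constants $s_i\in\Gamma^*$. For instance, a program that prints a header, then the names of all contacts, then a rule, and then the addresses of the active contacts in reverse order has two passes. We write $F\equiv G$ if two programs agree on all lists.

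The output does not show where one pass ends and the next begins, so several passes can imitate one. Take a single item $a$, and on the list $a^t$ let
\begin{equation}
\label{eq:example}
F=(01010)^t,\qquad G=(01)^t\,0^t\,(10)^t .
\end{equation}
These programs agree for $t=0,1,2$ and differ for $t=3$. This classical coincidence (see~\cite{kp}) shows that a synthesizer can overfit even after seeing every list of length at most two. With more passes and longer constants there is room for more elaborate coincidences. We show that none of them survives a fixed list length.

\paragraph{Problem Setup.} The synthesizer may query an oracle for the output of an unknown target. It is given no bound on the size of the target. We seek examples that work for every target and every synthesizer.

\begin{definition}[Universal example set]
A set $T$ of inputs is \emph{universal} for a class of programs if any two programs of the class that agree on $T$ are equivalent.
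\end{definition}

If the target is in the class, then any synthesizer that returns a program of the class consistent with $T$ has error zero under every distribution. Its ranking function is irrelevant. Our main theorem concerns the set
\[
T_\Sigma=\{a^ib^j : a,b\in\Sigma,\ 0\le i,j\le 18\}.
\]

\begin{theorem}[Exact generalization]
\label{thm:exact}
For every item set $\Sigma$ and every output alphabet, $T_\Sigma$ is universal for multi-pass programs.
\end{theorem}

\paragraph{Facts about Words.} A nonempty word is \emph{primitive} if it is not a power of a shorter word. Every nonempty word is a power of a unique primitive word, its \emph{root}. We write $u^\omega$ for $uuu\cdots$. The first two facts below are standard~\cite{lothaire}.

\begin{itemize}
\item[(W1)] If $u$ is primitive, every period of an infinite suffix of $u^\omega$ is a multiple of $|u|$.
\item[(W2)] Nonempty words $p,q$ commute iff they have the same root, and this holds iff $p^\omega=q^\omega$.
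\item[(W3)] Let $u,v$ be primitive. If $sv^k$ is a prefix of $u^\omega$ and $k|v|\ge|u|+|v|$, then $us=sv$.
\item[(W4)] Let $x,x'$ be finite words. If $xy=x'y$ for two different infinite words $y$, then $x=x'$.
\end{itemize}

For (W3), recall the theorem of Fine and Wilf~\cite{finewilf}: a word with periods $p,r$ and length at least $p+r$ has period $\gcd(p,r)$. The word $v^k$ has periods $|u|$ and $|v|$, and it contains both $v$ and a rotation of $u$. These are primitive, so $|u|=|v|$. Then $us$ and $sv$ are prefixes of $u^\omega$ of equal length. For (W4), if $x'=xz$ with $z\neq\varepsilon$, then $y=zy$, and this forces $y=z^\omega$.

\section{The Framework}
\label{sec:framework}

On the lists $a^t$, a multi-pass program becomes a product of constants and $t$-th powers. We first study such products, allowing several counters, and then return to lists.

\paragraph{A Starting Point.} Saarela~\cite[Theorem~4.3]{saarela15} proved the following, improving on Kortelainen~\cite{kortelainen}. For $m,n\ge1$, if
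\[
s_0u_1^t s_1\cdots u_m^t s_m=r_0v_1^t r_1\cdots v_n^t r_n
\]
holds for $m+n$ values of $t$, then it holds for all $t\ge0$. This bound cannot yield a universal set, because $m$ and $n$ are unbounded.

\subsection{Key Observations \& Challenges}

It is natural to cancel two programs against each other from the left. This gets stuck when one of them has run ahead by a variable number of copies of a word $u$. The other may then imitate those copies using shorter loops, as $G$ does in~\eqref{eq:example}. Each shorter loop can in turn be prolonged by still shorter ones. A direct induction loses a few examples at each level, and the number of levels is unbounded.

We treat all levels at once. For each $p$ we count the substrings of the output that have period $p$. Ordered lexicographically, the vector of these counts is a \emph{strictly convex} function of the counters, because the loop with the shortest body always dominates. Along $u^\omega$, the same vector is linear plus periodic in the length. We stop the program at a point where the periodic part is largest on a middle example. Convexity then demands a still larger value on a neighbouring example, which is impossible. The idea of stopping at an extremal prefix comes from Saarela's work on sums of letter values~\cite{saarela19}. We apply it to a nonlinear statistic.

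The second challenge is to pass from lists with two runs to arbitrary lists. For this we show that lists with two runs suffice to recognize a pass that can be peeled off the front of a program. The same lemma shows that a greedy synthesizer never has to backtrack.

\subsection{Programs with Counters}
\label{sec:counters}

Fix $d\ge1$ and a nonempty domain $D\subseteq\mathbb Z^d$. A \emph{counter program} on $D$ is an expression
\[
P(t)=c_0\,v_1^{\lambda_1(t)}\,c_1\cdots v_m^{\lambda_m(t)}\,c_m ,
\]
where $c_i,v_i\in\Gamma^*$ and each $\lambda_i$ is an affine function with integer coefficients that is nonnegative on $D$. The coefficients may be negative, as when a field is padded to a fixed width. We call $v_i^{\lambda_i}$ a \emph{loop} with \emph{body} $v_i$.

The program is \emph{reduced} if every body is primitive, every $\lambda_i$ is nonconstant, and $v_ic_i\ne c_iv_{i+1}$ for $1\le i<m$. Every program is equivalent on $D$ to a reduced one with no more loops. To obtain it, drop empty bodies, replace each body by its root, and absorb loops with constant counts into the constants. Whenever $vc=cv'$, merge $v^\lambda cv'^\mu$ into $v^{\lambda+\mu}c$, and repeat.

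A point $t\in D$ is \emph{inner} if $t\pm3e_k\in D$ for every unit vector $e_k$. At an inner point, all counts of a reduced program are at least $3$.

\begin{definition}[Cells and decisive sets]
A \emph{cell of order $w$} is a tuple $(t^0;t^1,\dots,t^k)$ of integer points such that $t^1,\dots,t^k$ affinely span $\mathbb R^d$ and
\[
t^0=\sum_{i=1}^k\alpha_it^i,\qquad \sum_{i=1}^k\alpha_i=1,\qquad \alpha_i\ge 1/w .
\]
A set $S\subseteq D$ is \emph{decisive} if the following holds for every nonconstant affine function $\theta$ with integer coefficients. There is a cell of inner points of $S$, of some order $w$, such that either $\theta\ge3w$ at all its points or $\theta\le-3w$ at all its points.
\end{definition}

Note that $w\ge k\ge2$ for every cell.

\begin{theorem}
\label{thm:counters}
Every decisive set is universal for counter programs on $D$.
\end{theorem}

The proof takes three lemmas. For a word $y$ and $p\ge1$, the \emph{match word} $M_p(y)$ has one bit for each position $l$ with $1\le l\le|y|-p$. The bit is $1$ iff $y_l=y_{l+p}$. Define
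\[
\Phi_p(y)=\sum \frac{b(b+1)}2 ,
\]
where $b$ runs over the lengths of the maximal blocks of ones in $M_p(y)$. Thus $\Phi_p(y)$ counts the occurrences of substrings that are longer than $p$ and have period $p$.

For a primitive $v$ with $|v|\ge p$, let $m_p(v)$ consist of the first $|v|$ bits of $M_p(vv)$. By (W1), $m_p(v)$ contains a zero unless $|v|=p$, in which case it is all ones.

\begin{lemma}[Convexity]
\label{lem:convex}
Let $P$ be reduced and have at least one loop, and let $p_0$ be the length of its shortest body. Suppose all counts of $P$ are at least $2$ at all points of a cell with weights $\alpha_i$. Then
\[
\Phi_p(P(t^0))\le\sum_{i=1}^k\alpha_i\,\Phi_p(P(t^i))
\]
holds with equality for $p<p_0$, and strictly for $p=p_0$.
\end{lemma}

\begin{proof}
Fix $p\le p_0$ and a point $t$ where all counts are at least $2$. A position in the first $\lambda_i(t)-1$ copies of $v_i$ is compared with a position in the same loop. Every other position lies in $c_0$, or in a word $v_ic_i$ formed by the last copy of a body and the next constant. Each of these words is followed by a full body or by the end of the output, so its bits do not depend on $t$. Hence there are fixed bit strings $z_i$ with
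\[
M_p(P(t))=z_0\,m_p(v_1)^{\lambda_1(t)-1}z_1\cdots m_p(v_m)^{\lambda_m(t)-1}z_m .
\]

Call loop $i$ \emph{solid} if $|v_i|=p$. If it is not solid, write $m_p(v_i)=x0y$. Then
\[
m_p(v_i)^{\lambda_i(t)-1}=x\,(0yx)^{\lambda_i(t)-2}\,0y .
\]
Deleting the middle power removes $\lambda_i(t)-2$ copies of the blocks of ones in $yx$ and changes no other block. It therefore changes $\Phi_p$ by an affine function of $t$. Make this deletion in every loop that is not solid.

What remains consists of fixed bits and one factor $1^{p(\lambda_i(t)-1)}$ for each solid loop. Its zeros cut it into a fixed number of blocks, possibly empty, whose lengths $b_j(t)$ are affine. So
\[
\Phi_p(P(t))=A(t)+\tfrac12\sum_j b_j(t)^2
\]
with $A$ affine. If $p<p_0$, no loop is solid, every $b_j$ is constant, and equality follows.

Let $p=p_0$. We claim that no block contains two solid loops. Every loop that is not solid has left a zero behind. So such a block would contain two consecutive loops $i$ and $i+1$, both solid, with $z_i$ all ones. Then $v_ic_iv_{i+1}$ has period $p=|v_i|=|v_{i+1}|$. This gives $v_ic_i=c_iv_{i+1}$, although $P$ is reduced.

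Hence some block contains exactly one solid loop, and its length $b_j$ is nonconstant. Since $t^1,\dots,t^k$ affinely span $\mathbb R^d$, it is nonconstant on these points. Strict convexity of the square gives the strict inequality.
\end{proof}

\begin{lemma}[Periodic text]
\label{lem:periodic}
Let $u$ be primitive with $n=|u|\ge2$, and let $y_N$ be the prefix of $u^\omega$ of length $N$. Put $\Phi=(\Phi_1,\dots,\Phi_{n-1})$. There is a vector $\rho$ such that $\varphi(N)=\Phi(y_N)-N\rho$ satisfies $\varphi(N+n)=\varphi(N)$ for all $N\ge2n$.
\end{lemma}

\begin{proof}
Let $p<n$ and $N\ge2n$. The increment $\Phi_p(y_{N+1})-\Phi_p(y_N)$ is the number of trailing ones of $M_p(y_{N+1})$. That word is a prefix of $m_p(u)^\omega$ of length greater than $n$, and $m_p(u)$ contains a zero. So the increment depends only on $N$ modulo $n$. Let $\rho_p$ be its mean over one period.
\end{proof}

For a primitive $u$, let $\ord y$ be the largest $k$ such that $u^k$ is a prefix of $y$. A reduced program $c_0v_1^{\lambda_1}\cdots$ \emph{opens with $u$} if it has a loop and $uc_0=c_0v_1$. In that case its first loop can be moved to the front as $u^{\lambda_1}$. The next lemma says that no other program can imitate a loop with body $u$.

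\begin{lemma}[No imitation]
\label{lem:imitation}
Let $u$ be primitive, and let $H$ be a reduced counter program on $D$ that does not open with $u$. There is an integer $\kappa$ with the following properties.
\begin{enumerate}
\item $\ord H(t)\ge\kappa$ at every inner point $t$.
\item Every cell of inner points of order $w$ contains a point $t$ with $\ord H(t)<\kappa+3w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=c_0v_1^{\lambda_1}c_1\cdots$ and $n=|u|$. If $H$ has no loop, or if $c_0v_1^2$ is not a prefix of $u^\omega$, then $\ord H(t)$ is the same at all inner points. Take this value as $\kappa$.

Otherwise $|v_1|<n$, by (W3) and because $H$ does not open with $u$. Put $\kappa=\lfloor|c_0|/n\rfloor$, so that (1) holds. Suppose that a cell $(t^0;t^1,\dots,t^k)$ of order $w$ violates (2). Replace the prefix $u^\kappa$ of $c_0$ by $u^2$. The program is still reduced and still does not open with $u$. Now $2n\le|c_0|<3n$, and
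\begin{equation}
\label{eq:prefix}
u^{2+3w}\text{ is a prefix of }H(t^i)\quad(0\le i\le k).
\end{equation}
In particular, $H(t^0)$ agrees with $u^\omega$ on its first $8n$ letters.

\emph{Step 1: choosing a cut.} We claim that $(\lambda_1(t^0)-1)|v_1|<n$. If not, let $j$ be least with $(j-1)|v_1|\ge n$. Then $c_0v_1^j$ is a prefix of $H(t^0)$ of length less than $6n$, and so a prefix of $u^\omega$. By (W3), $H$ opens with $u$, a contradiction. Therefore
\[
N_0=|c_0|+(\lambda_1(t^0)-1)|v_1|<4n .
\]

Order $\mathbb R^{n-1}$ lexicographically, with the first coordinate most significant. This order respects addition and multiplication by positive scalars. By Lemma~\ref{lem:periodic} there is an $N$ with $N_0\le N<N_0+n$ and
\begin{equation}
\label{eq:max}
\varphi(N')\le\varphi(N)\quad\text{for all }N'\ge2n .
\end{equation}
Since $N<5n$, the prefix of $H(t^0)$ of length $N$ is $y_N$.

\emph{Step 2: cutting the program.} We construct a reduced expression $P$ with three properties. It satisfies $P(t^0)=y_N$. It begins with $c_0$ followed by a loop with body $v_1$. At every inner point $t$, its counts are at least $2$ and $P(t)$ is a prefix of $H(t)$.

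If the cut after $N$ letters falls inside or at an end of a constant $c_i$, then $i\ge1$, and we truncate $H$ there. Otherwise $y_N=zv_i^rv'$, where $z$ is the output at $t^0$ before loop $i$, where $0\le r<\lambda_i(t^0)$, and where $v'$ is a proper prefix of $v_i$. There are three cases.

\begin{itemize}
\item If $r=\lambda_i(t^0)-1$, end $P$ with $v_i^{\lambda_i-1}v'$. Since $N\ge N_0$, this case always applies when $i=1$.
\item Otherwise, if $r\le2$, end $P$ with the constant $c_{i-1}v_i^rv'$. This gives a prefix at every inner point, because $\lambda_i\ge3$ there.
\item The remaining case, $i\ge2$ and $3\le r\le\lambda_i(t^0)-2$, is impossible. Here $|v_i|\le N-N_0<n$. For $s=r-1,r,r+1$, the words $zv_i^sv'$ are prefixes of $H(t^0)$ with lengths in $[2n,6n)$. They are therefore $y_{N-|v_i|}$, $y_N$ and $y_{N+|v_i|}$. Lemma~\ref{lem:convex}, applied in the single variable $s$, gives
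\[
\varphi(N)<\tfrac12\varphi(N-|v_i|)+\tfrac12\varphi(N+|v_i|),
\]
which contradicts~\eqref{eq:max}.
\end{itemize}

\emph{Step 3: the contradiction.} Let $N_i=|P(t^i)|$ for $1\le i\le k$. Each $N_i$ is at least $|c_0|\ge2n$. Output length is affine in $t$, so
\[
\sum_i\alpha_i(N_i-2n)=N-2n<3n .
\]
Hence $N_i<(2+3w)n$, and~\eqref{eq:prefix} gives $P(t^i)=y_{N_i}$. The shortest body of $P$ has length at most $|v_1|<n$. By Lemma~\ref{lem:convex}, $\Phi(y_N)<\sum_i\alpha_i\Phi(y_{N_i})$ in the lexicographic order. Subtracting $N\rho=\sum_i\alpha_iN_i\rho$ and using~\eqref{eq:max}, we get
\[
\varphi(N)<\sum_i\alpha_i\varphi(N_i)\le\varphi(N),
\]
which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counters}]
Let $F$ and $G$ be reduced and agree on a decisive set $S$. We use induction on their total number of loops. If there are none, they are equal constants.

Otherwise, their leading constants are prefixes of a common output, so we can cancel the shorter one. After this, one of the programs begins with a loop. (If only one program has loops, its leading constant is the shorter, as evaluation at an inner point of $S$ shows.) Say $F=u^\lambda F'$. Since $F$ is reduced, $F'$ does not open with $u$.

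We write $G=u^\mu G'$, where $G'$ is reduced and does not open with $u$. If $G$ itself does not open with $u$, take $\mu=0$. Otherwise $G=c_0v_1^\mu c_1\cdots$ with $uc_0=c_0v_1$, and we take $G'=c_0c_1\cdots$. This does not open with $u$, because $uc_0c_1=c_0c_1v_2$ would imply $v_1c_1=c_1v_2$.

Let $\kappa_F$ and $\kappa_G$ be given by Lemma~\ref{lem:imitation} for $F'$ and $G'$. Put $\theta=\lambda+\kappa_F-\mu-\kappa_G$. For $t\in S$ we have $\ord F(t)=\ord G(t)$, that is,
\[
\theta(t)=(\ord G'(t)-\kappa_G)-(\ord F'(t)-\kappa_F).
\]
Both terms in parentheses are nonnegative at inner points. So a cell of inner points of $S$ with $\theta\ge3w$ contradicts Lemma~\ref{lem:imitation} for $G'$, and one with $\theta\le-3w$ contradicts it for $F'$. As $S$ is decisive, $\theta$ is constant.

Thus $\lambda-\mu$ is a constant $e$. Suppose $e\ge0$; the other case is symmetric. The programs $u^eF'$ and $G'$ agree on $S$ and have fewer loops in total. By induction they agree on $D$, and hence so do $F$ and $G$.
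\end{proof}

\begin{corollary}
\label{cor:one}
Two counter programs on $D=\{0,1,2,\dots\}$ that agree for $t=3,\dots,18$ agree on $D$.
\end{corollary}

\begin{proof}
These sixteen points are inner. A nonconstant integer affine function $\theta$ is strictly monotone, so $|\theta|\le5$ at no more than eleven of them. Hence there are three consecutive points with $\theta\ge6$, or three with $\theta\le-6$. They form a cell of order $2$.
\end{proof}

\subsection{From Counters to Lists}
\label{sec:lists}

Let $\Sigma$ be finite. A \emph{two-run list} is a list $a^ib^j$ with $i,j\ge0$ arbitrary. A pass is \emph{simple} if it prints a primitive word for one item and $\varepsilon$ for all others. It is \emph{mixed} if two entries of its table do not commute. By (W2), a pass that is not mixed is equivalent to a concatenation, possibly empty, of simple passes. So every program can be written using only letters, simple passes and mixed passes.

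The \emph{weight} of a program $R$ is
\[
|R(\varepsilon)|+\sum_{a\in\Sigma}\bigl(|R(a)|-|R(\varepsilon)|\bigr).
\]
It equals the number of letters in the constants and tables of $R$. It is additive under concatenation and depends only on the outputs.

\begin{lemma}[Peeling]
\label{lem:peel}
Let $R$ be a multi-pass program and $h$ a simple or mixed pass. If $h(x)$ is a prefix of $R(x)$ for every two-run list $x$, then $R\equiv hR'$ for some multi-pass program $R'$.
\end{lemma}

\begin{proof}
Throughout, we omit passes whose table entries are all empty.

\emph{Simple $h$.} Let $h$ print $u$ for the item $a$. Then $R$ has the following property.
\begin{itemize}
\item[($*$)] For every item $b$ and every $j$, both $R(b^ja^i)$ and $R(a^ib^j)$ converge to $u^\omega$ as $i\to\infty$.
\end{itemize}
We show by induction on the number of passes that ($*$) implies the conclusion. A program with ($*$) has unbounded outputs, so it has the form $R=s\,g\,R_1$ with $s$ a constant and $g$ a pass.

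Suppose $g(b)\neq\varepsilon$. In one of the two families in ($*$), $g$ reads $b^j$ first. So $s\,g(b)^j$ is a prefix of $u^\omega$ for all $j$. By (W1), $|g(b)|=k_b|u|$ for an integer $k_b$, and then $s\,g(b)=u^{k_b}s$. If $g(b)=\varepsilon$, the same equation holds with $k_b=0$. Therefore $R\equiv\tilde g\,s\,R_1$, where $\tilde g$ is the pass with $\tilde g(b)=u^{k_b}$.

If $k_a\ge1$, we can split $h$ off $\tilde g$, and we are done. If $k_a=0$, the output of $\tilde g$ on the lists in ($*$) is a power of $u$ that does not depend on $i$. So $sR_1$ has ($*$), and by induction $sR_1\equiv hR_2$. Since $\tilde g$ and $h$ commute, $R\equiv h\tilde gR_2$.

\emph{Mixed $h$.} Reversing the input flips the direction of every pass and preserves two-run lists. So assume that $h$ is forward. Choose items $a,b$ whose entries do not commute, so that $h(a)^\omega\ne h(b)^\omega$. Again $R$ has unbounded outputs, so $R=s\,g\,R_1$. For $c\in\{a,b\}$ we make two observations.
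\begin{itemize}
\item If $g(c)\ne\varepsilon$, the lists $c^i$ give $h(c)^\omega=s\,g(c)^\omega$.
\item If $g$ is backward or $g(c)=\varepsilon$, the lists $c^ie^j$ give $h(c)^\omega=s\,g(e)^\omega$ for every item $e$ with $g(e)\neq\varepsilon$.
\end{itemize}
If $g$ were backward, or if $g(a)=g(b)=\varepsilon$, the second observation would give $h(a)^\omega=h(b)^\omega$. If exactly one of $g(a),g(b)$ were empty, we would get the same by taking $e$ to be the other item. So $g$ is forward, and the first observation applies to both $a$ and $b$. In particular $g(a)^\omega\ne g(b)^\omega$.

Now let $c$ be any item. The lists $ca^j$ give $h(c)h(a)^\omega=s\,g(c)g(a)^\omega$, that is,
\[
h(c)\,s\cdot g(a)^\omega=s\,g(c)\cdot g(a)^\omega .
\]
The same holds with $b$ in place of $a$. By (W4), $h(c)s=s\,g(c)$ for all $c$. Hence $R\equiv h\,s\,R_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
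A list contains finitely many items, so we may assume that $\Sigma$ is finite. Let $F$ and $G$ agree on $T_\Sigma$, and fix items $a,b$. For fixed $j$, the outputs on $a^ib^j$ are counter programs in $i$, and likewise with $i$ and $j$ exchanged. Corollary~\ref{cor:one} first gives agreement for all $i$ when $j\le18$. A second application gives agreement for all $i$ and $j$.

It remains to show that programs agreeing on all two-run lists are equivalent. Such programs have the same weight, and we use induction on it. For weight zero, both always print $\varepsilon$. Otherwise write both using letters, simple passes and mixed passes. If one begins with a pass $h$, then by Lemma~\ref{lem:peel} the other is equivalent to a program beginning with $h$. If both begin with a letter, the empty list shows that it is the same letter. In either case we cancel the common first element. The remainders agree on all two-run lists and have smaller weight.
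\end{proof}

\subsection{The \peel{} Algorithm}
\label{sec:algorithm}

We turn to RQ2. Let $\Sigma$ be finite. The synthesizer receives an output $Y(x)$ for every $x\in T_\Sigma$. Let $L\ge1$ bound the lengths of these outputs.

A version space in the style of FlashFill~\cite{flashfill} has a node for each way of cutting all the outputs at once. There can be exponentially many such nodes in $|\Sigma|$. We build version spaces only for pairs of items.

For a set $B$ of one or two items and a program $\Pi$, let $\ext(\Pi,B)$ mean that $\Pi R$ agrees with $Y$ on $T_B$ for some program $R$ over $B$. This depends only on the table entries of $\Pi$ for items of $B$.

\begin{lemma}
\label{lem:extendable}
$\ext(\Pi,B)$ can be decided in time polynomial in $L$ and the size of $\Pi$.
\end{lemma}

\begin{proof}
Call a program over $B$ \emph{live} if its output on $x$ is a prefix of $Y(x)$ for all $x\in T_B$. Its \emph{profile} is the tuple of its output lengths on the empty list and on the lists of length one. The profile determines all its output lengths. For a live program it therefore determines the outputs on $T_B$. Live programs have at most $(L+1)^3$ profiles.

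If $\Pi$ is not live, answer no. Otherwise, search the graph of profiles starting from that of $\Pi$. An edge appends one letter or one pass and keeps the program live. Such a letter occurs in $Y(\varepsilon)$, and each table entry $h(a)$ of such a pass is a substring of $Y(a)$. So there are polynomially many edges to try, and each is checked on the constant-size set $T_B$. Answer yes iff the search reaches a profile at which all outputs are complete.
\end{proof}

\begin{algorithm}[t]
\caption{Synthesis from the outputs $Y$ on $T_\Sigma$}
\label{alg:peel}
\begin{algorithmic}[1]
\Procedure{Peel}{$Y$}
\State $\Pi\gets$ the empty program
\Loop
\If{some candidate pass $h$ is accepted}
\State $\Pi\gets\Pi h$
\ElsIf{$|\Pi(\varepsilon)|<|Y(\varepsilon)|$}
\State append the next letter of $Y(\varepsilon)$ to $\Pi$
\Else\ \textbf{break}
\EndIf
\EndLoop
\State \Return $\Pi$ if it agrees with $Y$ on $T_\Sigma$, else \emph{None}
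\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:peel} grows a prefix $\Pi$ of the final program. In each round it forms two kinds of \emph{candidate} pass.

\paragraph{Simple Candidates.} For each item $a$ and each primitive substring $u$ of $Y(a)$, take the simple pass that prints $u$ for $a$.

\paragraph{Mixed Candidates.} Consider each direction, each pair of distinct items $a,b$, and each pair of noncommuting substrings $h(a)$ of $Y(a)$ and $h(b)$ of $Y(b)$. For every other item $c$, pick any one substring $h(c)$ of $Y(c)$, possibly empty, for which both $\ext(\Pi h,\{a,c\})$ and $\ext(\Pi h,\{b,c\})$ hold. Discard the candidate if some $c$ has no such substring.

\smallskip
A candidate $h$ is \emph{accepted} if $\ext(\Pi h,B)$ holds for every set $B$ of one or two items.

\paragraph{Running Example.} Let the target be $F$ from~\eqref{eq:example}. On lists of length at most two, the pass that prints $01$ would be extendable, namely to $G$. On $T_\Sigma$ it is rejected. The pass that prints $01010$ is accepted, and the algorithm then stops.

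\subsection{Analysis of the Algorithm}

We establish three properties.

\paragraph{(P1: Termination)} \peel{} runs in polynomial time.

\paragraph{(P2: Exactness)} \peel{} finds a consistent program whenever there is one, and it recovers every multi-pass target.

\paragraph{(P3: Sample complexity)} The number of examples is optimal up to a constant factor among universal sets of lists of bounded length.

\begin{theorem}[P1]
\label{thm:p1}
On every input, \peel{} terminates in time polynomial in $|\Sigma|$ and $L$.
\end{theorem}

\begin{proof}
At most $L$ letters are appended. Each accepted pass increases $|\Pi(a)|$ for some item $a$, and acceptance requires the new length to be at most $L$. So at most $|\Sigma|L$ passes are appended. Each round makes polynomially many calls to the procedure of Lemma~\ref{lem:extendable}.
\end{proof}

\begin{theorem}[P2]
\label{thm:p2}
If some multi-pass program $F$ agrees with $Y$ on $T_\Sigma$, then \peel{} returns a program equivalent to $F$. Otherwise it returns \emph{None}.
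\end{theorem}

\begin{proof}
The second claim follows from the final check. For the first, we maintain the invariant that $F\equiv\Pi R$ for some program $R$. We use one observation. If $\ext(\Pi h,B)$ holds, then by Theorem~\ref{thm:exact} the extension agrees with $F$ on all of $B^*$. Hence
\begin{equation}
\label{eq:ext}
h(x)\text{ is a prefix of }R(x)\text{ for all }x\in B^* .
\end{equation}

If $h$ is accepted, then~\eqref{eq:ext} covers all two-run lists, and Lemma~\ref{lem:peel} restores the invariant for $\Pi h$.

Suppose that no candidate is accepted. Write $R$ using letters, simple passes and mixed passes. It does not begin with a simple pass, since that pass would be an accepted candidate.

Suppose it begins with a mixed pass $g$. Say $g$ is forward; the backward case is symmetric. Choose $a,b$ such that $g(a)$ and $g(b)$ do not commute. The algorithm tries a forward candidate with $h(a)=g(a)$ and $h(b)=g(b)$. It is not discarded, because $g(c)$ is an admissible choice for each other item $c$. Whichever $h(c)$ is picked, applying~\eqref{eq:ext} to the lists $ca^j$ and $cb^j$ gives
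\[
h(c)g(a)^\omega=g(c)g(a)^\omega,\qquad h(c)g(b)^\omega=g(c)g(b)^\omega .
\]
By (W2) and (W4), $h(c)=g(c)$. So the candidate is $g$ and is accepted, a contradiction.

Thus $R$ begins with a letter or is empty. In the first case, that letter is the next letter of $Y(\varepsilon)$, and appending it preserves the invariant. In the second case, the loop stops with $\Pi\equiv F$.
\end{proof}

\begin{theorem}[P3]
\label{thm:p3}
We have $|T_\Sigma|\le361|\Sigma|^2$. If $|\Gamma|\ge2$ and $\ell\ge2$, every universal set of lists of length at most $\ell$ has at least $\binom{|\Sigma|}2/\binom\ell2$ members.
\end{theorem}

\begin{proof}
The upper bound is immediate. For distinct items $a,b$, let $h$ print $0$ for $a$ and let $g$ print $1$ for $b$, with all other entries empty. The programs $hg$ and $gh$ differ exactly on the lists containing both items. So every pair of items must occur together in some example, and one example contains at most $\binom\ell2$ pairs.
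\end{proof}

\section{Carrying the Guarantee to Other Settings}
\label{sec:extensions}

Theorem~\ref{thm:exact} places no bound on the items, the tables or the number of passes. We can therefore hide large parts of a more complicated program inside them at no cost. The results of this section concern which examples suffice. We do not claim efficient synthesis for them.

\subsection{Templates over Nested Data}

A \emph{schema} is a finite rooted tree of types. A \emph{record} of type $\tau$ has a scalar value, taken from an arbitrary set. For each child $\sigma$ of $\tau$, it also has a list of records of type $\sigma$. A \emph{document} is a record of the root type. Templates are given by the grammar
\begin{align*}
E::={}&\texttt{print }f\ \mid\ E\,;E\ \mid\ \texttt{if }f\texttt{ then }E\texttt{ else }E\\
\mid{}&\ \texttt{for }y\texttt{ in }[\texttt{reverse}]\ z.\sigma\texttt{ do }E .
\end{align*}
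Here $z$ is the document or an enclosing loop variable, and $\sigma$ is a child of its type. Each $f$ is an arbitrary function of the scalar values of the document and the enclosing loop variables.

A template is \emph{self-join-free} if no loop over a type $\sigma$ occurs inside another loop over $\sigma$. Loops may follow the hierarchy to any depth, and they may form products of lists of different types.

\begin{theorem}
\label{thm:templates}
For every schema, the documents in which every list has at most $36$ entries are universal for self-join-free templates.
\end{theorem}

\begin{proof}
Take a document on which two templates differ. Select one list in it, of type $\sigma$, and replace it by a variable list $x$. Unroll the execution of each template, except for the loops that range over this particular list.

Outside those loops, no variable refers to a record in or below $x$. So neither the control flow nor the output there depends on $x$. Inside such a loop there is no further loop over $\sigma$. Its body therefore reads only the current record, the descendants of that record, and the fixed part of the document. The loop is thus a pass whose items are whole records.

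Both templates are now multi-pass programs in $x$, and they are inequivalent. By Theorem~\ref{thm:exact}, they differ on a list with at most $36$ entries, which we substitute for $x$.

Do this for all lists, one level at a time, starting at the root. Each level has finitely many lists. A substitution does not change the length of any other list at the same or an earlier level. The final document has only short lists and still separates the templates.
\end{proof}

\subsection{Finite-State Control}

In string transformations, what a pass prints for a character usually depends on the surrounding tokens. Let $\mathcal A$ be an \emph{unambiguous} finite automaton: each transition reads one item, and each accepted input has exactly one accepting run. A program \emph{controlled by $\mathcal A$} is a multi-pass program whose items are the transitions of $\mathcal A$. It is evaluated on the accepting run of the input.

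This model includes the substring and case-conversion operators used in~\cite{flashfill,synguar}, once we fix a finite set of substring expressions with regular positions and restrict to inputs on which they are defined. The automaton guesses and verifies the positions, and each expression becomes a pass. The automaton may be large. It depends on the chosen expressions, but not on the constants or on how many expressions are concatenated.

\begin{theorem}
\label{thm:automata}
If $\mathcal A$ has $q$ states, the accepted inputs of length less than $73q$ are universal for programs controlled by $\mathcal A$.
\end{theorem}

\begin{proof}
Let $F$ and $G$ differ on an accepting run $\alpha\pi\beta$, where $\pi$ is the part of the run inside one strongly connected component. Suppose the component has $n$ states and $\pi$ leads from state $i$ to state $f$. We show that $\pi$ can be replaced by a path from $i$ to $f$ of length at most $73n-37$ on which the programs still differ.

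For each state $v$ of the component, choose shortest paths $p_v$ from $i$ to $v$ and $r_v$ from $v$ to $i$. Let $C$ consist of the closed paths $g_v=p_vr_v$, together with $g_e=p_v\,e\,r_{v'}$ for each transition $e:v\to v'$ of the component. Each has length at most $2n-1$. In the free group on the transitions,
\[
p_v\,e\,p_{v'}^{-1}=g_eg_{v'}^{-1}.
\]
Multiplying these identities along $\pi$ gives $\pi=z\,p_f$, where $z$ is a product of elements of $C$ and their inverses.

Extend forward passes to homomorphisms, and backward passes to antihomomorphisms, into the free group on $\Gamma$. Free groups are residually finite~\cite{ls}. So there is a homomorphism from that group to a finite group $K$ that separates $F(\alpha\pi\beta)$ from $G(\alpha\pi\beta)$. Replace each factor $g^{-1}$ of $z$ by $g^{|K|-1}$, obtaining a positive product $z^+$. This does not change the image in $K$ of the output of any pass. Hence $F$ and $G$ differ on $\alpha z^+p_f\beta$.

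The maps $x\mapsto F(\alpha xp_f\beta)$ and $x\mapsto G(\alpha xp_f\beta)$ are multi-pass programs over the item set $C$, and we have shown that they are inequivalent. By Theorem~\ref{thm:exact}, they differ on a product $x$ of at most $36$ elements of $C$. The path $xp_f$ has length at most $36(2n-1)+n-1=73n-37$.

Apply this to each component visited by the run. These components are distinct, and consecutive ones are joined by a single transition. So the final run has length less than $73q$. By unambiguity it is the accepting run of the input that it spells.
\end{proof}

\subsection{Random Examples}

Theorem~\ref{thm:counters} gives a stopping rule for counter programs in the spirit of SynGuar. It watches the geometry of the sampled inputs instead of the size of the version space.

Let $D=\{0,\dots,N\}^d$ with $N\ge96d$, and let $o=(N/2,\dots,N/2)$. For each of the $2d$ \emph{anchors} $z=o\pm(N/4)e_k$, take the closed $\ell_1$-balls of radius $N/64$ centred at $z$ and at the $2d$ points $z\pm(N/16)e_l$. There are $2d(2d+1)\le6d^2$ balls in all. The rule stops once each ball contains a sampled input.

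\begin{theorem}
\label{thm:random}
Whatever the sampling distribution, if the rule stops, then the sampled inputs are universal for counter programs on $D$. Under the uniform distribution, it stops within $\lceil(49d)^d\ln(6d^2/\delta)\rceil$ independent examples with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Fix an anchor $z$. Choose a sample $t^0$ from its central ball and samples $t^1,\dots,t^{2d}$ from its other balls. All lie within $\ell_1$-distance $5N/64$ of $z$, so they are inner.

Consider a linear functional whose largest coefficient has absolute value $1$. For some $i\ge1$, its value at $t^i-z$ is at least $N/16-N/64=3N/64$. Hence the convex hull of $t^1,\dots,t^{2d}$ contains the $\ell_1$-ball of radius $3N/64$ about $z$. The mean $\bar t$ of these points is within $N/64$ of $z$, so $2t^0-\bar t$ lies in that ball. Writing
\[
t^0=\tfrac12\bar t+\tfrac12(2t^0-\bar t)
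\]
shows that the chosen samples form a cell of order $4d$.

Now let $\theta$ be a nonconstant integer affine function. Let its largest linear coefficient in absolute value be $A\ge1$, in coordinate $k$. At one of the anchors $o\pm(N/4)e_k$ we have $|\theta|\ge AN/4$. On the cell of that anchor, $\theta$ has constant sign and $|\theta|\ge11AN/64\ge12d$. So the sample is decisive, and Theorem~\ref{thm:counters} applies.

Each ball contains an axis-parallel cube of side $N/(32d)\ge3$. An interval of that length contains at least $N/(48d)$ integers. So each ball has probability at least $(49d)^{-d}$ under the uniform distribution. A union bound over the balls finishes the proof.
\end{proof}

\section{Limits of the Guarantees}
\label{sec:limits}

Our results are theoretical, and we report no experiments. The following examples show which restrictions are needed.

\paragraph{The Constants.} We have not optimized the number $18$. By~\eqref{eq:example}, lists of length two do not suffice. Linear dependence on $q$ in Theorem~\ref{thm:automata} is necessary. If $\mathcal A$ counts modulo $q$, a pass that prints only on the $q$-th transition first differs from the empty program at length $q$.

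\paragraph{Self-Joins.} With $k$ nested loops over one list of length $t$, a template can print $0^{t^k}$. Split $t(t-1)\cdots(t-k+1)$ into its terms with positive and with negative coefficients. This gives two templates of depth at most $k$ that first differ at length $k$. So no absolute bound holds if self-joins are allowed. We do not know whether there is a bound that depends only on the nesting depth.

\paragraph{Cancellation.} Suppose that outputs lie in the free group on $a,b$, so that printed letters can be cancelled. Take the iterated commutator of the elements $b^ja^{t-j}b^{-j}$ for $j=0,\dots,k$. It is a product of constants and $t$-th powers. It is trivial for $t=0,\dots,k$ and nontrivial for $t=k+1$. Thus Theorem~\ref{thm:exact} cannot follow from an argument that works equally well in free groups.

\paragraph{Examples in Convex Position.} A set of points in convex position contains no cell. Theorem~\ref{thm:counters} says nothing about such examples. This is why we obtain no distribution-free sample bound for $d\ge2$ counters.

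\section{Related Work}
\label{sec:related}

SynGuar~\cite{synguar} is our starting point. It applies to any language whose version spaces can be counted, works for any distribution, and does not assume that the target is expressible. We give up this generality in exchange for exact correctness and independence of program size. Universal example sets are related to teaching sets~\cite{gk}, which may depend on the target.

Test sets for morphisms are classical. By the proof of Ehrenfeucht's conjecture~\cite{al}, every language over a finite alphabet has a finite subset on which agreement of two morphisms implies agreement on the whole language. Plandowski~\cite{plandowski} studied polynomial test sets for context-free languages. Mayer, Hamza and Kun\v{c}ak~\cite{mhk} used such sets to synthesize recursive printers with an exact guarantee, and theirs is the closest work in PBE. Their inputs are trees, and their printers traverse the input once. The usual proof of Ehrenfeucht's conjecture applies Hilbert's basis theorem in a fixed number of unknowns. It does not cover an unbounded number of passes, since every pass brings new unknowns.

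Equations with loops and a single counter were studied by Kortelainen~\cite{kortelainen} and Saarela~\cite{saarela15}, with bounds linear in the number of loops. These bounds are used in transducer theory~\cite{filiot}. Constant bounds have been published for special shapes. Holub and Kortelainen~\cite{hk} treat equations in which one side has a single loop, or in which the loop bodies on each side have roots of equal length. Saarela~\cite{saarela19} showed that three positive exponents suffice for $x_0^t=x_1^t\cdots x_n^t$. Corollary~\ref{cor:one} has a larger constant and no restriction on shape, and Theorem~\ref{thm:counters} allows several counters and arbitrary affine counts.

The belief that errors show up on small inputs is known as the small scope hypothesis~\cite{jackson}. Parametricity yields rigorous restrictions on the test values needed for polymorphic programs~\cite{bjc}. Our passes may inspect items arbitrarily, and it is the length of the lists that we bound. Finally, string transducers can be learned with queries when the teacher reveals which input position produced each output letter~\cite{origin}. \peel{} treats a smaller class, but it needs neither this information nor equivalence queries.

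\section{Conclusion}

For a multi-pass target, generalization can be guaranteed without counting or bounding the candidate programs. A fixed quadratic set of lists, each with at most two runs and $36$ items, forces every consistent multi-pass program to equal the target. Such a program can be found in polynomial time. Guarantees independent of program size also hold for self-join-free templates, for programs under a common finite-state control, and for counter programs sampled uniformly from a large box. Self-joins of bounded depth and arbitrary distributions over several counters remain open.

\begin{thebibliography}{99}

\bibitem{al} M.~H. Albert and J.~Lawrence. A proof of Ehrenfeucht's conjecture. \emph{Theoretical Computer Science} 41 (1985), 121--123.

\bibitem{bjc} J.-P. Bernardy, P.~Jansson, and K.~Claessen. Testing polymorphic properties. In \emph{ESOP}, 2010.

\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters} 24 (1987), 377--380.

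\bibitem{origin} M.~Boja\'nczyk. Transducers with origin information. In \emph{ICALP}, 2014. arXiv:1309.6124.

\bibitem{filiot} E.~Filiot, I.~Jecker, C.~L\"oding, A.~Muscholl, G.~Puppis, and S.~Winter. Finite-valued streaming string transducers. 2024. arXiv:2405.08171.

\bibitem{finewilf} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proceedings of the AMS} 16 (1965), 109--114.

\bibitem{gk} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences} 50 (1995), 20--31.

\bibitem{flashfill} S.~Gulwani. Automating string processing in spreadsheets using input-output examples. In \emph{POPL}, 2011.

\bibitem{hk} \v{S}.~Holub and J.~Kortelainen. On systems of word equations with simple loop sets. \emph{Theoretical Computer Science} 380 (2007).

\bibitem{jackson} D.~Jackson. \emph{Software Abstractions: Logic, Language, and Analysis}. MIT Press, 2006.

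\bibitem{kp} J.~Karhum\"aki and W.~Plandowski. On the size of independent systems of equations in semigroups. \emph{Theoretical Computer Science} 168 (1996), 105--119.

\bibitem{kortelainen} J.~Kortelainen. On the system of word equations $x_0u_1^ix_1\cdots u_m^ix_m=y_0v_1^iy_1\cdots v_n^iy_n$ $(i=0,1,2,\dots)$ in a free monoid. \emph{Journal of Automata, Languages and Combinatorics} 3 (1998).

\bibitem{lothaire} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

\bibitem{ls} R.~C. Lyndon and P.~E. Schupp. \emph{Combinatorial Group Theory}. Springer, 1977.

\bibitem{mhk} M.~Mayer, J.~Hamza, and V.~Kun\v{c}ak. Polynomial-time proactive synthesis of tree-to-string functions from examples. 2017. arXiv:1701.04288.

\bibitem{plandowski} W.~Plandowski. Testing equivalence of morphisms on context-free languages. In \emph{ESA}, 1994.

\bibitem{saarela15} A.~Saarela. Systems of word equations, polynomials and linear algebra: A new approach. \emph{European Journal of Combinatorics} 47 (2015), 1--14. arXiv:1401.7498.

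\bibitem{saarela19} A.~Saarela. Word equations with $k$th powers of variables. \emph{Journal of Combinatorial Theory, Series A} 165 (2019), 15--31.

\bibitem{synguar} B.~Wang, T.~Baluta, A.~Kolluri, and P.~Saxena. SynGuar: Guaranteeing generalization in programming by example. In \emph{ESEC/FSE}, 2021.

\end{thebibliography}
\end{document}
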